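# The strong representation of the Huang–Qin estimator on the half-line: finite variance is the sharp moment condition under bounded follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Chen and Zhou (2014) proved a strong representation, on compact intervals, for the Huang–Qin estimator based on length-biased and right-censored data. We ask whether it extends to the whole half-line, assuming bounded follow-up and their integrability condition at the origin. If the lifetime has finite variance it does, with remainder $O(n^{-1}\log n)$ a.s. No moment condition of lower order suffices, even for strong uniform consistency. Suppose the censoring density is bounded above and below. For a lifetime density asymptotic to a multiple of $t^{-\alpha-1}$, $1<\alpha\le2$, the uniform error almost surely exceeds every multiple of $n^{1-\alpha/2}$ infinitely often. For each $p<2$ there is also a lifetime with finite $p$th moment for which the uniform error is not bounded in probability by any power of $n$.

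## 1 Introduction

A prevalent cohort study recruits subjects who already have a disease and follows them until failure or censoring. If incidence is stationary, the data are length-biased and right-censored (LBRC), and the age of the disease at recruitment has the same distribution as the residual lifetime. Huang and Qin (2011) used this fact to modify the product-limit (PL) estimator of Tsai, Jewell and Wang (1987). They estimate the age distribution from the pooled ages and residual lifetimes, and insert the result into the risk set.

We first recall the relevant asymptotic theory. Almost sure representations of PL-estimators under truncation were obtained by Stute (1993), Gijbels and Wang (1993) and Zhou and Yip (1999), on intervals that stop short of the right end point. For the Kaplan–Meier estimator, the whole line was treated by Gill (1983) and Chen and Lo (1997). For LBRC data, Asgharian and Wolfson (2005) studied the nonparametric maximum likelihood estimator, and Fan *et al.* (2020) gave a strong representation for a composite PL-estimator. The work closest to ours is Shi, Chen and Zhou (2014). They represent the Huang–Qin estimator $\tilde F_n$ as an i.i.d. mean with remainder $O(n^{-3/4}(\log n)^{3/4})$ a.s., uniformly on $[0,b]$, for a fixed $b$ below the right end point.

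One might expect the restriction to $[0,b]$ to be technical. A sequence of distribution functions that converges to a continuous $F$ on every such interval converges uniformly. But $\tilde F_n$ need not be a distribution function: its risk set is a difference of two estimators, and can be negative or very close to zero.

We show that, under bounded follow-up and the integrability condition of Shi, Chen and Zhou, there is an abrupt transition at the second moment of the lifetime.

* With finite variance, the representation holds on $[0,\infty)$ with remainder $O(n^{-1}\log n)$ a.s. (Theorem 2.1).
* With a Pareto-type density of tail index $1<\alpha\le2$, and a censoring density bounded above and below, $\sup_t|\tilde F_n(t)|$ is almost surely unbounded (Theorem 2.2).
* Under the same censoring, uniform consistency can fail in probability while any prescribed moment of order below two is finite (Theorem 2.3).

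The upper bound follows Stute (1993) in treating the quadratic term as a degenerate U-process, and adds an argument for the last failures. For the lower bounds, we write the tail of the estimator as a random rational function evaluated at one rank statistic, and find where that function is large.

Section 2 gives the notation and the main results. The lemmas used there are proved in Section 3.

## 2 Notations and Main Results

Let the lifetime $T^0>0$ have density $f$, distribution function $F=1-S$, hazard rate $\lambda$, cumulative hazard $\Lambda$ and mean $\mu<\infty$. Its mean residual life is $m(t)=S(t)^{-1}\int_t^\infty S(u)du$. Let $A$, $V$ and $C$ be the age, residual lifetime and residual censoring time of a recruited subject. Put $\tilde V=\min(V,C)$, $\Delta=I(V\le C)$ and $Y=A+\tilde V$.

We observe i.i.d. copies $X_j=(a_j,\tilde v_j,\delta_j)$ of $X=(A,\tilde V,\Delta)$. An observation with $\delta_j=1$ is called a *failure* at $y_j=a_j+\tilde v_j$. Write $S_A(t)=P(A>t)$, $R(t)=P(A\le t\le Y)$ and $F^u(t)=P(\Delta=1,Y\le t)$. The following two assumptions hold throughout.

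**(A1)** $(A,V)$ has density $f(a+v)/\mu$ on $(0,\infty)^2$, and $C>0$ is independent of $(A,V)$ with density $f_C$.

**(A2)** $C\le c$ a.s., for a constant $c$ with $S(c)>0$.

We also use two further conditions.

**(A3)** $\int_0^cR^{-3}dF^u<\infty$.

**(A4)** $f_C$ is bounded, and bounded away from zero, on $[0,c]$.

***Remark 1.*** (A1) is the usual stationary model, and (A2) says that follow-up is bounded. (A3) is the condition of Shi, Chen and Zhou, and is equivalent to $\int_0^ct^{-2}dF(t)<\infty$. (A4) is used only for the lower bounds, and holds for uniform censoring.

The letters $M$ and $\kappa$ denote positive constants that do not depend on $n$ and may change from line to line. We write $\beta_n=n^{-1}\log n$, $\|\cdot\|$ for the supremum norm on $[0,\infty)$, and $|U|$ for the Lebesgue measure of a set $U$.

With $w(t)=E\min(C,t)$ we have $R=Sw/\mu$, $dF^u=w\,dF/\mu$ and $S_A=Sm/\mu$. Thus $R(t)\asymp t$ on $[0,c]$. With $w_0=EC$,
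$$R=w_0S/\mu,\qquad dF^u=-dR,\qquad S_A/R=m/w_0\qquad\text{on }[c,\infty).\tag{2.1}$$
Under (A3) it follows that, for fixed $1<q\le3$,
$$\int_0^tR^{-q}dF^u\le MS(t)^{1-q}.\tag{2.2}$$

Define
$$\tilde Q(t)=\frac1n\sum_{j=1}^n\{I(a_j\le t)+\delta_jI(\tilde v_j\le t)\},\qquad \tilde K(t)=\frac1n\sum_{j=1}^n\{I(a_j\ge t)+I(\tilde v_j\ge t)\},$$
with means $Q$ and $K$. Let $\tilde S_A(t)=\prod_{u\le t}\{1-d\tilde Q(u)/\tilde K(u)\}$ and $\bar N(t)=n^{-1}\sum_j\delta_jI(y_j\le t)$. The Huang–Qin estimator is $\tilde F_n=1-\tilde S_n$, where
$$\tilde S_n(t)=\prod_{y_j\le t,\ \delta_j=1}\Big\{1-\frac1{n\tilde R(y_j)}\Big\},\qquad \tilde R(t)=\frac1n\sum_{j=1}^nI(y_j\ge t)-\tilde S_A(t).$$
A factor with zero denominator is omitted.

To describe the linear term, put
$$\phi(X;t)=\int_0^t\frac{I(A\ge u)+I(\tilde V\ge u)}{K^2(u)}dQ(u)-\frac{I(A\le t)}{K(A)}-\frac{\Delta I(\tilde V\le t)}{K(\tilde V)},$$
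$$r(X;t)=I(Y\ge t)-P(Y\ge t)-S_A(t)\phi(X;t),$$
$$\psi(X;t)=\int_0^t\frac{r(X;u)}{R^2(u)}dF^u(u)+\Lambda(t)-\frac{\Delta I(Y\le t)}{R(Y)}.$$
These processes are centred, and $\phi_n$, $r_n$, $\psi_n$ denote their sample means. We read $S\psi$ as zero where $S=0$. The remainder $R_n$ is defined by
$$\tilde F_n(t)-F(t)=-S(t)\psi_n(t)+R_n(t).$$
Here $\psi(X_i;\cdot)$ is the process $\psi_{1i}+\psi_{2i}$ of Shi, Chen and Zhou. The sign agrees with their Theorem 2.1; it is printed reversed in their Theorem 2.2.

One identity underlies all the results. Let $k(t)=\#\{i\le n:a_i\le t\le y_i\}$ and $J(t)=\#\{i\le n:a_i>t\}$, and write $k_j=k(y_j)\ge1$ and $J_j=J(y_j)$. Almost surely $J(c)>0$ for large $n$. In that case define $\epsilon_n=n\tilde S_A(c)/J(c)-1$, and otherwise put $\epsilon_n=0$. Beyond $c$ the pooled sample contains only ages. So, if $J(c)>0$, then $n\tilde S_A(t)=(1+\epsilon_n)J(t)$ and
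$$n\tilde R(t)=k(t)-\epsilon_nJ(t),\qquad t\ge c.\tag{2.3}$$
For a fixed $t_0\ge2c$ and $t\ge t_0$, this gives
$$\tilde S_n(t)=\tilde S_n(t_0)\,\Pi_n(\epsilon_n;t),\qquad \Pi_n(x;t)=\prod_{t_0<y_j\le t,\ \delta_j=1}\Big(1-\frac1{k_j-xJ_j}\Big).\tag{2.4}$$
When $J_j>0$, the $j$th factor equals $1+d_j/(x-z_j)$, where $d_j=1/J_j$ and $z_j=k_j/J_j$ is its *pole*. We put $z_j=\infty$ when $J_j=0$.

***Theorem 2.1.*** *Assume (A1)–(A3).*

*(i) If $S(b)>0$, then $\sup_{t\le b}|R_n(t)|=O(\beta_n)$ and $\sup_{t\le b}|\tilde F_n(t)-F(t)|\to0$ a.s.*

*(ii) If $E(T^0)^2<\infty$, then $\|R_n\|=O(n^{-1}\log n)$ a.s.*

***Proof of Theorem 2.1.*** All bounds below hold a.s. for large $n$. By Lemmas 3.1(a) and 3.2,
$$|r_n(u)|+|\tilde R(u)-R(u)|\le M\{(\beta_nR(u))^{1/2}+\beta_n\},\tag{2.5}$$
for $u\le\max(b,c)$ in case (i), and wherever $S(u)>0$ in case (ii). Choose $D\ge1$ so that the right side is at most $R(u)/2$ when $R(u)\ge D\beta_n$. In case (i) put $t_n=\max(b,c)$. In case (ii) choose $t_n>c$ with $R(t_n)=D\beta_n$.

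By (A3), the variables $\delta_jI(y_j\le c)R^{-3}(y_j)$ are integrable. Hence $\int_0^cR^{-3}d\bar N\le M$, and every failure in $[0,c]$ has $R(y_j)\ge n^{-1/3}$. At every failure in $[0,t_n]$ we therefore have
$$\tilde R\ge R/2\ge\beta_n/2,\qquad(\tilde R-R)^2/\tilde R\le M\beta_n.\tag{2.6}$$

We claim that, for $t\le t_n$,
$$\int_0^t\frac{d\bar N}{R^2}\le\frac M{S(t)},\quad\Big|\int_0^t\frac{r_n\,d(\bar N-F^u)}{R^2}\Big|\le\frac{M\beta_n}{S(t)},\quad\Big|\int_0^t\frac{d(\bar N-F^u)}R\Big|\le M\Big(\frac{\beta_n}{S(t)}\Big)^{1/2}.\tag{2.7}$$
On $[0,\beta_n^{1/3}]$ the three integrands are bounded by $R^{-3}$, $M\beta_nR^{-3}$ and $M\beta_n^{2/3}R^{-3}$, which suffices there.

For the rest, let $s$ run over the $O(\log n)$ numbers $2^{-l}\ge S(t_n)/2$, $l\ge0$, and put $I_s=\{u\in[\beta_n^{1/3},t_n]:S(u)\ge s\}$. On $I_s$ we have $R\ge\beta_n$ and $s^2R^{-3}\le M/\beta_n$. By (2.2), Lemma 3.1(b) applies on $I_s$ with $e=r$, $\omega=sR^{-2}$, $v=R$ and $\mathcal N_n=\bar N$. Lemma 3.1(a) applies to $(s\beta_n)^{1/2}\Delta I(Y\in I_s,Y\le t)/R(Y)$, which is bounded and has second moment at most $M\beta_n$. The exceptional probabilities are summable over $s$ and $n$. Choosing $s\le S(t)<2s$ proves (2.7).

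By (2.2), (2.5) and (2.7), $|\psi_n(t)|\le M(\beta_n/S(t))^{1/2}$ for $t\le t_n$. Next,
$$\int_0^t\frac{d\bar N}{\tilde R}-\Lambda(t)+\psi_n(t)=\int_0^t\Big\{\frac{(\tilde R-R)^2}{\tilde R}-(\tilde R-R-r_n)\Big\}\frac{d\bar N}{R^2}-\int_0^t\frac{r_n\,d(\bar N-F^u)}{R^2}.$$
This is $O(\beta_n/S(t))$ by (2.6), (2.7) and Lemma 3.2. Also, $-\log\tilde S_n(t)$ differs from $\int_0^td\bar N/\tilde R$ by at most $Mn^{-1}\int_0^tR^{-2}d\bar N$. Since $\beta_n/S(t)$ is bounded for $t\le t_n$, we obtain, uniformly on this range,
$$\tilde S_n(t)=S(t)\exp\{\psi_n(t)+O(\beta_n/S(t))\}=S(t)+S(t)\psi_n(t)+O(\beta_n).$$
This proves (i), and proves (ii) for $t\le t_n$.

Now let $t>t_n$ in case (ii). By Lemma 3.3, every later factor of $\tilde S_n$ has modulus at most one. Hence $|\tilde S_n(t)|\le|\tilde S_n(t_n)|=O(\beta_n)$, and also $S(t)=O(\beta_n)$. Beyond $t_n$ we have $|r_n|\le M\beta_n$, so (2.1) and (2.2) give
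$$S(t)|\psi_n(t)|\le S(t_n)|\psi_n(t_n)|+M\int_{t_n}^\infty d(\bar N+F^u)+M\beta_n.$$
This is $O(\beta_n)$ by Bernstein's inequality. $\Box$

For heavier tails the estimator is not even bounded. We use the following regularity condition.

**(A5)** $\alpha_1\le t\lambda(t)\le\alpha_2$ for $t\ge t_0$, for some $t_0\ge2c$ and $1<\alpha_1\le\alpha_2<\infty$.

***Theorem 2.2.*** *Assume (A1)–(A5) and $\limsup_{t\to\infty}t^2S(t)>0$. Then*
$$\limsup_{n\to\infty}\ \frac{\sup_{t\le\sqrt n}|\tilde F_n(t)-F(t)|}{1+nS(\sqrt n)}=\infty\qquad a.s.$$

***Proof of Theorem 2.2.*** We use the constants $B,N_0,\kappa_0$, the length $h$ and the event $E_n$ of Lemma 3.6. Free observations, $\mathcal T$, $\Omega_n$ and admissible sets are defined before Lemma 3.7.

Let $\tau\to\infty$ along a sequence with $\tau^2S(\tau)\ge\eta_0>0$, and put $q=\lceil\tau^2\max(B^2,N_0/\eta_0)\rceil$. For $q\le n\le2q$ we have $B\tau\le\sqrt n$ and
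$$N_0\le N:=nS(\tau)\le M\tau^{2-\alpha_1}=o(\tau).$$
So Lemma 3.6 applies when $\tau$ is large.

Fix $\eta\in(0,1)$. The constants below do not depend on $\eta$. Suppose that $E_n\cap\Omega_n$ occurs and that the $n$th observation is free. Then let $U_n$ be the union of the intervals $(z,z+\eta h/n]$ over the $\lceil\kappa_0N\rceil$ smallest poles $z$ satisfying (3.3). Otherwise let $U_n$ be empty.

These intervals are disjoint, and $h\asymp1/(N\tau)$. Thus a nonempty $U_n$ lies in $[0,Mn^{-1/2}]$ and has $|U_n|\asymp\eta q^{-3/2}$. Each interval has length at least $\kappa\eta n^{-2+(\alpha_1-1)/2}$, so $U_n$ is admissible for large $\tau$.

The event $E_n\cap\Omega_n$ is symmetric in the first $n$ marked observations, and on it at least $\kappa n$ of them are free. Exchangeability gives $P(U_n\ne\emptyset)\ge\kappa$. Put $Z=\sum_{n=q}^{2q}I(\epsilon_n\in U_n)$. Lemma 3.7(b) gives $EZ\ge\kappa\eta$.

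Only free indices contribute to $Z$. Hence, for $q\le n'\le 2q$, Lemma 3.7(a) gives
$$\sum_{n'<n\le2q}P(\epsilon_n\in U_n\mid\mathcal T,X_1,\dots,X_{n'})\le M\eta q^{-1/2}\sum_{\rho=1}^q\rho^{-1/2}\le M.$$
Therefore $EZ^2\le M\,EZ$, and $P(Z\ge1)\ge(EZ)^2/EZ^2\ge\kappa\eta$. With positive probability, $Z\ge1$ for infinitely many $\tau$ in the sequence.

When $\epsilon_n\in U_n$, (3.3) gives
$$|\Pi_n(\epsilon_n;B\tau)|\ge\kappa_0N/\eta\ge\kappa_0\{1+nS(\sqrt n)\}/(2\eta).$$
By Theorem 2.1(i), $\tilde S_n(t_0)\to S(t_0)>0$ a.s. By (2.4), the limit superior in the theorem is thus at least $\kappa/\eta-1$ with positive probability. It is invariant under finite permutations of the sample, so it is a.s. constant by the Hewitt–Savage law. Let $\eta\downarrow0$. $\Box$

The sample sizes found in this proof are random. The next example fails along a deterministic sequence.

***Theorem 2.3.*** *Let $C\le c$ satisfy (A4), and let $1\le p<2$. There is an $F$ satisfying (A2), (A3) and $E(T^0)^p<\infty$ such that, under (A1),*
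$$\limsup_{n\to\infty}P(\|\tilde F_n-F\|>n^D)>0\qquad\text{for every }D>0.$$

***Proof of Theorem 2.3.*** Fix $\alpha\in(p,2)$ and put $\gamma=1-\alpha/2$. We prescribe the mean residual life on $[1,\infty)$. For a rapidly increasing sequence $\theta_l$, put $\theta_l'=\theta_l+\gamma\theta_l(\log\theta_l)/(\alpha-1)$. Let $m$ be continuous, constant on each $[\theta_l,\theta_l']$, linear on each $[\theta_l',2\theta_l']$, and equal to $t/(\alpha-1)$ elsewhere. Define $S=1$ on $[0,1]$ and
$$S(t)=\frac{m(1)}{m(t)}\exp\Big\{-\int_1^t\frac{du}{m(u)}\Big\},\qquad t\ge1.$$
The function $m$ is nondecreasing and at most $t/(\alpha-1)$. So $S$ is a survival function with mean residual life $m$, and $\int_t^\infty S\le Mt^{1-\alpha}$. Hence $S(t)\le Mt^{-\alpha}$ and $E(T^0)^p<\infty$. Conditions (A2) and (A3) are immediate.

On $[2\theta'_{l-1},\theta_l]$ the function $t^\alpha S(t)$ is constant. We can therefore choose $\theta_l\ge8\theta'_{l-1}$ inductively so that $S(\theta_l)\ge\theta_l^{-\alpha}/\log\theta_l$. Drop the index and put $n=\lceil\theta^2\rceil$. Then, for large $l$,
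$$\Lambda(\theta)\le\log n,\qquad\Lambda(\theta')-\Lambda(\theta)=\gamma\log\theta,\qquad nS(\theta')\ge\theta^\gamma/\log\theta\to\infty.$$

Let $t_0=\max(1,2c)$ and $x_*=w_0/m(\theta)\asymp n^{-1/2}$. Fix $\eta\in(0,1/4)$ and put $\mathcal X=[(1+\eta)x_*,(1+2\eta)x_*]$. By Lemma 3.4, $z_j=(1+o_P(1))w_0/m(y_j)$ uniformly over failures in $(t_0,\theta']$, and the smallest $k_j$ among them tends to infinity. The same lemma shows that the following hold with probability tending to one.

1. For failures in $(t_0,\theta/4]$ and $x\in\mathcal X$, we have $z_j\ge2x$. Their factors in $\Pi_n$ are at least $1-2/k_j$, and their product is at least $n^{-4}$.
2. For failures in $(\theta,\theta']$ and $x\in\mathcal X$, we have $0<xJ_j-k_j\le3\eta k_j$. Their factors are at least $\exp\{1/(4\eta k_j)\}$, and their product is at least $n^{\gamma/(9\eta)}$.
3. The failures in $(\theta/4,\theta]$ satisfy $\sum d_j=\sum z_j/k_j\le Mx_*$. By Lemma 3.5, their product has modulus greater than $1/n$ outside a set of measure $Mx_*/\log n$.

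With probability tending to one, the third group has at most $Mn^\gamma$ members. The part of $\mathcal X$ where its product is defined and exceeds $1/n$ in modulus then consists of at most $Mn^\gamma$ intervals. Discarding those shorter than $n^{-3/2}$ removes measure $o(x_*)$.

We obtain an admissible set $U\subset\mathcal X$ on which $|\Pi_n(\cdot;\theta')|\ge n^{\gamma/(9\eta)-5}$, with $P(|U|\ge\eta x_*/2)\to1$. By Lemma 3.7(b), $P(\epsilon_n\in U)$ is bounded away from zero. Take $\eta$ small, and apply (2.4) and Theorem 2.1(i). $\Box$

We now give two consequences. The first is the limit theory on the half-line.

***Corollary 2.1.*** *Assume (A1)–(A3) and $E(T^0)^2<\infty$. Then $\sqrt n(\tilde F_n-F)$ converges weakly in $\ell^\infty[0,\infty)$ to a centred Gaussian process with the covariance of $S\psi$, and*
$$\limsup_{n\to\infty}\Big(\frac n{2\log\log n}\Big)^{1/2}\|\tilde F_n-F\|=\sup_t\big[E\{S(t)\psi(X;t)\}^2\big]^{1/2}<\infty\quad a.s.$$

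***Proof of Corollary 2.1.*** The total variation of $S\psi$ is at most
$$2\int S\,|d\psi|\le2\Big\{1+\frac{\Delta S(Y)}{R(Y)}+\int\frac{|r(X;u)|}{R(u)}dF(u)\Big\}.$$
The middle term is square integrable by (A3). By Minkowski's inequality and Lemma 3.2, the last term has $L^2$ norm at most $M\int R^{-1/2}dF<\infty$. So $S\psi$ is a difference of two monotone processes with square integrable envelopes.

Such processes satisfy the uniform central limit theorem (van der Vaart and Wellner 1996, Example 2.11.16). A Donsker class with a square integrable envelope satisfies the compact law of the iterated logarithm (Dudley and Philipp 1983). Theorem 2.1(ii) transfers both statements to $\tilde F_n-F$. $\Box$

***Corollary 2.2.*** *Assume (A1), (A2) and (A4).*

*(i) Suppose that (A3) holds and that $t^{\alpha+1}f(t)$ has a finite positive limit, where $\alpha>1$. Then $\|\tilde F_n-F\|\to0$ a.s. if and only if $\alpha>2$. For $\alpha\le2$, $\limsup_n n^{\alpha/2-1}\|\tilde F_n-F\|=\infty$ a.s.*

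*(ii) Let $\varphi\ge0$ be measurable and locally bounded, with $\varphi(t)=o(t^2)$ as $t\to\infty$. There is an $F$ satisfying (A3) with $E\varphi(T^0)<\infty$ and $\limsup_n\|\tilde F_n-F\|=\infty$ a.s.*

***Proof of Corollary 2.2.*** In (i) we have $t\lambda(t)\to\alpha$, so Corollary 2.1 and Theorem 2.2 apply.

For (ii), let $g(s)=\min(s^{-3/2},s^{-3})$. Since $\int_0^\infty s^2|g'(s)|ds<\infty$, dominated convergence gives $\int_{1/\tau}^\infty\tau^{-2}\varphi(\tau s)|g'(s)|ds\to0$ as $\tau\to\infty$. Choose $\tau_l\ge2^l$ along which these integrals are summable. Put $S=1$ on $[0,1]$ and $S(t)=c_0\sum_l\tau_l^{-2}g(t/\tau_l)$ for $t\ge1$, with $c_0$ chosen so that $S(1)=1$. Then $E\varphi(T^0)<\infty$, $3/2\le t\lambda(t)\le3$ for $t>1$, and $\tau_l^2S(\tau_l)\ge c_0$. Apply Theorem 2.2. $\Box$

***Remark 2.*** Under (A1)–(A3), the monotone version $\min\{1,\sup_{u\le t}\tilde F_n(u)\}$ is strongly uniformly consistent by Theorem 2.1(i). The lower bounds show that some modification is needed for heavy tails. We do not treat unbounded follow-up, or individual distributions with infinite variance and $t^2S(t)\to0$. The logarithmic factor in Theorem 2.1 is not claimed to be optimal.

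## 3 Some Lemmas and their proofs

***Lemma 3.1.*** *Let $e(X;t)$ be a process on an interval, whose modulus and total variation are at most $M_0$. Let $e_n$ be its sample mean. The constants below depend only on $M_0$.*

*(a) With probability at least $1-n^{-3}$, for all $t$,*
$$|e_n(t)-Ee(X;t)|\le M\{(\beta_nEe^2(X;t))^{1/2}+\beta_n\}.$$

*(b) Let $e$ be centred. Let $\mathcal N(X;\cdot)$ be a counting measure with at most two points, mean measure $\nu$ and sample mean $\mathcal N_n$. Let $\omega\ge0$ and $v\ge\beta_n$ be functions on an interval $I$ such that*
$$Ee^2\le M_0v,\qquad\omega^2v\le M_0/\beta_n,\qquad\int_I(\omega+\omega^2v)d\nu\le M_0.$$
*Then, with probability at least $1-Mn^{-3}$,*
$$\int_I\omega\,d\mathcal N_n\le M,\qquad\sup_t\Big|\int_{I\cap[0,t]}\omega e_n\,d(\mathcal N_n-\nu)\Big|\le M\beta_n.$$

***Proof of Lemma 3.1.*** (a) The expected variation of $e$ up to $t$ is bounded and monotone in $t$. So the index set splits into at most $Mn$ intervals and points, on each of which the expected oscillation is at most $1/n$. Apply Bernstein's inequality to the supremum and infimum of $e$ over each piece. Their first two moments differ from those of $e(X;t)$ by $O(1/n)$ for $t$ in the piece.

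(b) We have $\omega\le M/\beta_n$, so Bernstein's inequality gives the first bound. The second integral equals $n^{-2}\sum_{i,j}H_t(X_i,X_j)$, where
$$H_t(x,x')=\int_{I\cap[0,t]}\omega(u)e(x;u)\{\mathcal N(x';du)-\nu(du)\}.$$
By the first bound, the diagonal contributes at most $M/n$.

Theorem 1 of de la Peña and Montgomery-Smith (1995) states that, for Banach-valued kernels and an independent copy $(X_j')$ of the sample,
$$P\Big(\Big\|\sum_{i\ne j}H(X_i,X_j)\Big\|\ge x\Big)\le M_1P\Big(M_1\Big\|\sum_{i\ne j}H(X_i,X_j')\Big\|\ge x\Big),$$
with $M_1$ universal. The decoupled diagonal is bounded as before. It thus suffices to prove the second bound when $\mathcal N_n$ is computed from $(X_j')$.

Condition on a first sample with $|e_n|\le M(\beta_nv)^{1/2}$ on $I$, as provided by (a). The process $\int_{I\cap[0,t]}\omega e_n\,d\mathcal N(X';\cdot)$ then has variation at most $M$ and second moment at most $M\beta_n$. Apply (a) again. $\Box$

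***Lemma 3.2.*** *Let $\zeta=\phi(X;c)+1-I(A>c)/S_A(c)$, a bounded centred variable with sample mean $\bar\zeta_n$. Almost surely, for large $n$,*
$$|\epsilon_n-\bar\zeta_n|\le M\beta_n,\qquad\sup_{u:S(u)>0}|\tilde R(u)-R(u)-r_n(u)|\le M\beta_n.$$
*The process $r$ has bounded modulus and variation. Moreover $Er^2(X;u)\le MR(u)$ on each $[0,b]$ with $S(b)>0$. If $E(T^0)^2<\infty$, this holds with one constant wherever $S(u)>0$.*

***Proof of Lemma 3.2.*** On $[0,c]$ we have $K\ge S_A(c)>0$ and $dQ/K=-d\log S_A$. For $t\le c$,
$$\int_0^t\frac{d\tilde Q}{\tilde K}+\log S_A(t)+\phi_n(t)=\int_0^t\frac{(\tilde K-K)^2}{K^2\tilde K}d\tilde Q-\int_0^t\frac{\tilde K-K}{K^2}d(\tilde Q-Q).$$
The right side is $O(\beta_n)$ by Lemma 3.1, with $\omega=K^{-2}$ and $v=1$. The first integral on the left equals $-\log\tilde S_A(t)+O(1/n)$, and $\phi_n=O(\beta_n^{1/2})$. Hence $\tilde S_A=S_A(1+\phi_n)+O(\beta_n)$ on $[0,c]$. This gives the bound on $\tilde R-R-r_n$ there. Dividing by $J(c)/n$ at $t=c$ gives the bound on $\epsilon_n$.

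For $u\ge c$ we have $K=S_A$ and $dQ=-dS_A$. Integration gives $S_A(u)\phi(X;u)=I(A>u)-S_A(u)+S_A(u)\zeta$, so
$$r(X;u)=I(A\le u\le Y)-R(u)-S_A(u)\zeta.\tag{3.1}$$
By (2.3) and Lemma 3.1(a), $\tilde R-R-r_n=\bar\zeta_nS_A-\epsilon_nJ/n=O(\beta_n)$ uniformly for $u\ge c$.

The bounds on the modulus and variation of $r$ follow from its definition and (3.1). For $u\le c$ we have $|r|\le M\{u+I(A\le u)+I(V\le u)\}$, so $Er^2\le Mu\le MR(u)$. For $u\ge c$, (3.1) gives $Er^2\le M(R+S_A^2)$. Finally, if $E(T^0)^2<\infty$, the Cauchy–Schwarz inequality gives
$$S_A^2(u)=\mu^{-2}\{E(T^0-u)_+\}^2\le\mu^{-2}S(u)E(T^0)^2\le MR(u),\qquad u\ge c.\tag{3.2}$$
This completes the proof. $\Box$

The next lemma shows that finite variance keeps the last denominators away from zero.

***Lemma 3.3.*** *Let $E(T^0)^2<\infty$, $t_n\ge c$ and $S(t_n)=O(\beta_n)$. Almost surely, for large $n$, every failure with $y_j>t_n$ has $n\tilde R(y_j)\ge k_j/2\ge1/2$.*

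***Proof of Lemma 3.3.*** By (3.2) and Bernstein's inequality, $J(t_n)=O(n\beta_n^{1/2})$ a.s. Hence $|\epsilon_n-\bar\zeta_n|J(t_n)\to0$ a.s. By (2.3), it suffices to show that eventually $|\bar\zeta_n|J_j\le k_j/4$ at every failure beyond $c$.

Let $q=2^l$. For $q<n\le2q$ and $j\le n$, we have $|\bar\zeta_n|J_j/k_j\le Z_qJ_j'/k_j'$, where
$$Z_q=q^{-1}\max_{i\le2q}|i\bar\zeta_i|,\quad J_j'=\#\{i\le2q:a_i>y_j\},\quad k_j'=1+\#\{i\le q,\ i\ne j:a_i\le y_j\le y_i\}.$$
Condition on $X_j$. By the inequalities of Doob and Hoeffding, the $L^{12}$ norm of $Z_q$ is at most $Mq^{-1/2}$. By binomial tail bounds, those of $J_j'$ and $1/k_j'$ are at most $M\{1+qS_A(y_j)\}$ and $M/\{1+qR(y_j)\}$.

Apply Markov's inequality with fourth powers, then Hölder's inequality, and sum over $j\le2q$. The probability of a violation for some $n\in(q,2q]$ is at most
$$\frac Mq\int_c^\infty\Big(\frac{1+qS_A}{1+qR}\Big)^4dF^u.$$
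Now $\sum_{q=2^l}q^3(1+qR)^{-4}\le MR^{-3}$. By (3.2) and (2.1), these probabilities sum to at most
$$M+M\int_c^\infty\frac{S_A^4}{R^3}dF^u\le M+M\int m^2dF.$$
We have $m(t)\le E(T^0\mid T^0>t)$. Hardy's inequality, applied to the upper quantile function of $T^0$, therefore gives $\int m^2dF\le4E(T^0)^2$. The Borel–Cantelli lemma finishes the proof. $\Box$

The remaining lemmas serve the lower bounds.

***Lemma 3.4.*** *Suppose that $\inf_{u\ge t_0}m(u)>0$. Let $t>t_0$ and a nonrandom function $0\le g\le1$ vary with $n$, and let $nS(t)\to\infty$. With maxima and sums taken over failures in $(t_0,t]$, the quantities*
$$\max\Big|\frac{k_j}{nR(y_j)}-1\Big|,\quad\max\Big|\frac{J_j}{nS_A(y_j)}-1\Big|,\quad\sum\frac{g(y_j)}{k_j}-\int_{t_0}^tg\,d\Lambda,\quad\sum\frac1{k_j^2}$$
*tend to zero in probability. The bounds depend on $n,t,g$ only through $nS(t)$.*

***Proof of Lemma 3.4.*** By (2.1), the points $u_j=nR(y_j)$ have Lebesgue mean measure on $[u_*,nR(t_0)]$, where $u_*=nR(t)\to\infty$. Given $X_j$, the counts $k_j-1$ and $J_j$ are binomial with $n-1$ trials and probabilities $R(y_j)$ and $S_A(y_j)\ge\kappa R(y_j)$.

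By Chernoff's bound, the expected number of relative errors above a fixed $\varepsilon\in(0,1)$ is at most $M\int_{u_*}^\infty e^{-\kappa\varepsilon^2u}du\to0$. Also $E(k_j^{-2}\mid X_j)\le Mu_j^{-2}$, and hence $E(|k_j^{-1}-u_j^{-1}|\mid X_j)\le Mu_j^{-3/2}$. The integrals of both bounds over $[u_*,\infty)$ tend to zero. Finally, $\sum g(y_j)/u_j$ has mean $\int_{t_0}^tg\,d\Lambda$ and variance at most $1/u_*$. $\Box$

***Lemma 3.5.*** *Let $\Gamma(x)=\prod_j\{1+d_j/(x-z_j)\}$ be a finite product with $z_j$ real and $d_j>0$. For $L>0$, the set where $\big|\log|\Gamma|\big|\ge L$ has measure at most $ML^{-1}\sum_jd_j$, with $M$ universal.*

***Proof of Lemma 3.5.*** With $g=\sum_jI_{[z_j-d_j,z_j]}$, we have $\log|\Gamma(x)|=\mathrm{p.v.}\int g(s)(x-s)^{-1}ds$ for almost every $x$. Kolmogorov's weak type inequality states that this transform has modulus at least $L$ on a set of measure at most $ML^{-1}\int|g|$; see Stein (1970, Chapter II). $\Box$

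A pole of one factor of $\Pi_n$ may be cancelled by a zero of another. We next show that many poles escape this.

***Lemma 3.6.*** *Assume (A4) and (A5). There are constants $B>2$, $N_0\ge1$ and $\kappa_0>0$ with the following property. Suppose that $N=nS(\tau)$ satisfies $N_0\le N\le\tau/N_0$, and put $h=4/\{nS_A(B\tau)\}\asymp1/(N\tau)$. Let $E_n$ be the event that there are at least $\kappa_0N$ distinct poles $z\in(0,1/\tau]$ such that no denominator of $\Pi_n(\cdot;B\tau)$ vanishes on $(z,z+h]$ and*
$$|\Pi_n(x;B\tau)|\ge\kappa_0S(\tau)\frac h{x-z},\qquad z<x\le z+h.\tag{3.3}$$
*Then $P(E_n)\ge\kappa_0$.*

***Proof of Lemma 3.6.*** We choose $N_0$ last, and no other constant depends on it. Note that $\tau\ge N_0^2$.

By (A5), $m(t)\asymp t$ for $t\ge t_0$. Choose $x_1\in(0,1/2]$ so that $x_1m(y)\le w_0\tau/16$ for $t_0\le y\le\tau$. Then choose $B>2$ so that $w_0/m(B\tau/2)\le x_1/(2\tau)$. Both choices can be made independently of $\tau$. Put $\mathcal X=[x_1/(2\tau),x_1/\tau]$. On the window $(\tau,B\tau]$,
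$$nR\asymp N,\qquad nS_A\asymp N\tau,\qquad n\,dF^u/dy\asymp N/\tau.\tag{3.4}$$

*Step 1: a likely event.* Let $G$ be the event that:

* $\sup_{y\ge\tau}|J(y)-nS_A(y)|\le\tau$;
* the window contains at most $MN$ failures;
* $\Pi_n(x;\tau)$ is defined and at least $\kappa S(\tau)$ for $0\le x\le2x_1/\tau$.

We claim that $P(G)\to1$ as $N_0\to\infty$. The first property fails with probability at most $MN/\tau$. This is Doob's inequality for the martingale $(G_n(s)-s)/(1-s)$, where $G_n$ is a uniform empirical distribution function. The second property follows from Chebyshev's inequality.

For the third, Lemma 3.4 shows that, with probability tending to one, all failures in $(t_0,\tau]$ have $k_j\ge4$ and $xJ_j/k_j\le\min(1/2,My_j/\tau)$. By the same lemma, again with probability tending to one,
$$-\log\Pi_n(x;\tau)\le\sum\frac{1+My_j/\tau}{k_j}+M\sum\frac1{k_j^2}\le\Lambda(\tau)+\frac M\tau\int_{t_0}^\tau y\lambda(y)dy+1\le\Lambda(\tau)+M.$$
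This proves the claim. On $G$, every observation in the window has $\kappa h\le d_j\le h/2$.

*Step 2: a pole near a given point.* For $x\in\mathcal X$, let $O_x$ be the event that some failure in the window has $|z_j-x|\le h$. We show that $P(O_x)\ge\kappa$.

By continuity there is a $y_0\in[\tau,B\tau/2]$ with $R(y_0)=xS_A(y_0)$. By (3.4), $n|R-xS_A|\le M\sqrt N$ on $W=(y_0,y_0+\tau/\sqrt N]$, and $nF^u(W)\asymp\sqrt N$. Let $Z$ count the failures in $W$ with $k_j=\lceil nxS_A(y_j)\rceil$.

Given $X_j$, the prescribed value is within a bounded number of standard deviations of the mean of $k_j$. The de Moivre–Laplace local limit theorem gives it probability at least $\kappa/\sqrt N$. Hence $EZ\ge\kappa$.

Consider two failures more than $c$ apart. No subject is at risk at both, so their risk counts come from two disjoint multinomial cells. Any prescribed pair of values has probability at most $M/N$. For two failures within distance $c$, use the bound $M/\sqrt N$ for one count. Thus
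$$EZ(Z-1)\le M(\sqrt N)^2N^{-1}+M\sqrt N\,(N/\tau)\,N^{-1/2}\le M.$$
It follows that $P(Z\ge1)\ge\kappa$. On $G$, a failure counted by $Z$ has $|k_j-xJ_j|\le1+x\tau\le2$, so $|z_j-x|\le h$. For large $N_0$ this gives $P(O_x)\ge\kappa$.

*Step 3: isolated poles.* Condition on $\mathcal A=\sigma(a_j,\tilde v_j:j\le n)$. This determines $z_j$ for every observation, censored or not. The indicators $\delta_j$ are conditionally independent. In the window their success probabilities are
$$\pi_j=\frac{\lambda(y_j)}{\lambda(y_j)+\lambda_C(\tilde v_j)}\le\frac12,$$
because the censoring hazard $\lambda_C\ge f_C$ is bounded below and $\lambda(y_j)\le\alpha_2/\tau$.

Let $\nu_x$ and $\nu_x^*$ be the sums of $\pi_j$ over observations in the window with $|z_j-x|\le h$ and $|z_j-x|\le5h$, respectively. Let $O_x'$ be the event that exactly one failure in the window has $|z_j-x|\le5h$, and that this failure has $|z_j-x|\le h$. Then
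$$P(O_x'\mid\mathcal A)\ge\nu_xe^{-2\nu_x^*},\qquad P(O_x\mid\mathcal A)\le\min(1,\nu_x).$$
For every $L>0$ we obtain $P(O_x')\ge e^{-2L}\{P(O_x)-E\nu_x^*/L\}$. Also $\int E\nu_x^*dx\le MNh\le M/\tau$. Taking first $L$ and then $N_0$ large gives
$$\int_{\mathcal X}P(O_x'\cap G)dx\ge\kappa/\tau.$$

Since $|\mathcal X|\le1/\tau$, there is probability at least $\kappa$ that $G$ holds and that $O_x'$ occurs for a set of $x\in\mathcal X$ of measure at least $\kappa/\tau$. One pole accounts for measure at most $2h$. On this event there is thus a set $\mathcal P$ of at least $\kappa_1N$ poles, for a constant $\kappa_1>0$. Each is within $h$ of $\mathcal X$, and more than $4h$ from the pole of every other failure in the window.

*Step 4: the other factors.* Work on that event, and let $\Gamma$ be the product of the factors from the window. Here $\sum d_j\le MNh$. By Lemma 3.5, for all but $\kappa_1N/4$ points $z\in\mathcal P$, the interval $[z+h/2,z+h]$ contains a point where $|\Gamma|\ge\kappa$. At that point the factor with pole $z$ is at most $2$.

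The logarithmic derivative of any other factor has modulus $d_j/|(x-z_j)(x-z_j+d_j)|$. So on $[z,z+h]$ the logarithm of the modulus of the product of the other factors oscillates by at most
$$o(z):=M\sum_{j:z_j\ne z}\frac{h^2}{(z-z_j)^2}.$$
By the separation in Step 3, each $j$ contributes at most $M$ to $\sum_{z\in\mathcal P}o(z)$. This sum is therefore at most $MN$, and $o(z)\le M$ for all but $\kappa_1N/4$ points.

For at least $\kappa_1N/2$ poles $z$, the other factors thus have product of modulus at least $\kappa$ throughout $[z,z+h]$. The factor with pole $z$ is at least $\kappa h/(x-z)$ on $(z,z+h]$. For large $N_0$ we have $[z,z+h]\subset(0,2x_1/\tau]$, so the third property of $G$ gives (3.3). $\Box$

It remains to show that the discrete statistic $\epsilon_n$ can reach such short intervals. Assume (A4) and $S(2c)>0$. On $\{\Delta=0\}$, the pair $(A,\tilde V)$ has density $S(a+v)f_C(v)/\mu$. Using independent randomization, mark a censored observation with $a_j\le c$ as *free* with probability $S(2c)/S(a_j+\tilde v_j)$. Each observation is then free with probability $cS(2c)/\mu>0$.

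Let $\mathcal T$ be generated by the whole sequence of marks and observations, except for the ages of the free observations. Given $\mathcal T$, those ages are independent and uniform on $[0,c]$. A free observation has $y_j\le2c\le t_0$, so $\Pi_n$ is $\mathcal T$-measurable.

Let $\Omega_n\in\mathcal T$ be the event that, among the first $n$ observations:

* $J(c)\ge\kappa n$, and at least $\kappa n$ observations are free;
* every subinterval of $[0,c]$ of length $s\ge n^{-1}(\log n)^2$ contains between $\kappa ns$ and $Mns$ censored values $\tilde v_j$.

The censored values have subdensity $f_CS_A$, which is bounded above and below on $[0,c]$. Chernoff's bound on a grid therefore gives $P(\Omega_n)\to1$ for suitable constants.

Call a random set $U\subset[0,1]$ *admissible* if it is $\mathcal T$-measurable, is empty off $\Omega_n$, and is a finite union of disjoint intervals of length at least $n^{-2}(\log n)^3$.

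***Lemma 3.7.*** *Assume (A4) and $S(2c)>0$, and let $U$ be admissible.*

*(a) Let $n$ be large, and suppose that exactly $\rho\ge1$ of the observations $n'+1,\dots,n$ are free. Then*
$$P(\epsilon_n\in U\mid\mathcal T,X_1,\dots,X_{n'})\le Mn|U|/\sqrt\rho.$$

*(b) For $D,\varepsilon>0$ there is a $\kappa'>0$ such that, for large $n$ and all $\ell>0$, the following holds. If $U\subset[0,Dn^{-1/2}]$ and $P(|U|\ge\ell)\ge\varepsilon$, then $P(\epsilon_n\in U)\ge\kappa'\sqrt n\,\ell$.*

***Proof of Lemma 3.7.*** Work on $\Omega_n$, and put $K_j=n\tilde K(\tilde v_j)\in[\kappa n,2n]$. The product of $1-1/(n\tilde K)$ over all pooled points in $[0,c]$, censored or not, telescopes to $J(c)/(2n)$. Hence
$$\Phi:=-\log(1+\epsilon_n)=\log2+\sum_{j:\delta_j=0}\log(1-1/K_j).$$
Raising a free age past a censored value $\tilde v_j$ increases $\Phi$ by $\log\{K_j^2/(K_j^2-1)\}\asymp n^{-2}$. So $\Phi$ is nondecreasing in each free age. Whatever the other free ages are, raising one by $s\ge n^{-1}(\log n)^2$ increases $\Phi$ by an amount in
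$$[\kappa_2s/n,\ M_2s/n],\tag{3.5}$$
for fixed constants $\kappa_2,M_2>0$.

The map $x\mapsto-\log(1+x)$ changes lengths in $[0,1]$ by a factor between $1/2$ and $1$. Split the image of $U$ into intervals $I$ with $|I|\asymp n^{-2}(\log n)^3$, and regard $\Phi$ as a function of one free age $u$. By (3.5) and monotonicity,
$$|\{u:\Phi\in I\}|\le Mn|I|,\qquad\text{and}\qquad|\{u:\Phi\in I\}|\ge\kappa n|I|\ \text{ if }I\subset[\Phi|_{u=0},\Phi|_{u=c}].\tag{3.6}$$

For the other ages we use random chains, as in Lubell's (1966) proof of Sperner's lemma. The use of that lemma for anti-concentration goes back to Erdős (1945). Divide $[0,c]$ into an even number of cells of a fixed length $s_0$, with $M_2s_0\le\kappa_2c/2$. A uniform age is a uniform point of the odd cells plus $s_0$ times an independent fair bit.

Of the $\rho$ available free ages, reserve one as $u$. Generate the other $\rho-1$ bits by ordering them at random and setting the first $\xi$ equal to one, where $\xi$ is an independent $\mathrm{Bin}(\rho-1,1/2)$ variable. Condition on everything except $(\xi,u)$, and write $\Phi=\Phi(\xi,u)$. By (3.5),
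$$\frac{\kappa_2s_0}n\le\Phi(l+1,0)-\Phi(l,0)\le\frac{\kappa_2c}{2n},\qquad\frac{\kappa_2c}n\le\Phi(l,c)-\Phi(l,0)\le\frac{M_2c}n.\tag{3.7}$$

(a) By (3.7), the range of $\Phi(l,\cdot)$ meets $I$ for at most $M$ values of $l$. Each has $P(\xi=l)\le M/\sqrt\rho$. Apply (3.6) and sum over $I$.

(b) Use all the free ages among the first $n$, so that $\kappa n\le\rho\le n$. Put $l_0=\lfloor\rho/2\rfloor$. By (3.7),
$$|\Phi(l_0,0)|\le|\log(1+\epsilon_n)|+M(1+|\xi-l_0|)/n,$$
which is $O_P(n^{-1/2})$ by Lemma 3.2. So there is a $D'$ such that, with probability at least $\varepsilon/2$, both $|U|\ge\ell$ and $|\Phi(l_0,0)|\le D'n^{-1/2}$. This event does not involve $(\xi,u)$.

On this event, for each $I$ let $l$ be the largest index with $\Phi(l,0)\le\inf I$. By (3.7), for large $n$ this index exists and satisfies $|l-l_0|\le M(D+D'+1)\sqrt n$ and $I\subset[\Phi(l,0),\Phi(l,c)]$. The local limit theorem gives $P(\xi=l)\ge\kappa/\sqrt n$, with $\kappa$ depending on $D$ and $D'$. By (3.6), the conditional probability of $\{\Phi\in I\}$ is at least $\kappa\sqrt n|I|$. Sum over $I$ and take expectations. $\Box$
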